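\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Counting oscillatory components]{Noise thresholds for counting oscillatory components under nonstationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much noise can be tolerated when estimating the number $K$ of oscillatory components with time-varying amplitude and frequency. The signal follows the adaptive harmonic model on a fixed frequency band, with a sufficiently small modulation parameter, and is sampled $n$ times at rate $\sqrt n$. The noise has scale $\sigma$, finite variance and short-range dependence. It may be non-Gaussian and arbitrarily nonstationary. For $K\le K_0$, we construct from the short-time Fourier transform an estimator that is uniformly consistent when $\sigma=o(n^{1/4+1/(8K_0)})$. It uses the bounds defining the signal class and no information about the noise. We prove that this condition on $\sigma$ is also necessary, provided that the modulation parameter is positive, the band has room for $K_0+1$ components, and the ratio of the largest to the smallest admissible amplitude is at least a constant depending only on $K_0$. For $K_0=2$ the constant is $\sqrt2$, and below it the threshold jumps from $n^{5/16}$ to $n^{3/8}$. In the same setting, instantaneous frequencies cannot be estimated consistently once $\sigma\gg n^{1/4}$. Components can therefore be counted at polynomially higher noise levels than they can be tracked.
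\end{abstract}

\maketitle

\section{Introduction}

A time-frequency (TF) decomposition starts from a decision about how many oscillations a recording contains. Ridge extraction, reconstruction and residual-based inference all depend on this number. Wu and Zhou \cite{WZ} recently developed uncertainty quantification (UQ) for the short-time Fourier transform (STFT) and the synchrosqueezing transform under nonstationary noise. In their setting, a signal from the adaptive harmonic model (AHM) \cite{DLW,CCW} is sampled $n$ times at rate $\sqrt n$, and their reconstruction theorem allows noise of scale $\sigma=n^{1/4-\gamma'}$ with $\gamma'>0$. Their bootstrap takes the number $K$ of components as an input, and they leave its estimation as an open problem \cite[Section 4.1]{WZ}. In this paper we give an estimator and study the highest noise level at which any estimator can work.

For sinusoids of constant frequency, order selection is classical \cite{Quinn,KH}, and nonstationary noise is treated in \cite{WZ2}. These methods accumulate energy coherently over long stretches of data, which is impossible when the phase wanders. For time-varying frequencies, the available tools include R\'enyi entropies of a TF representation \cite{BFJM,SSB}, ridge peeling \cite{SLSW} and local Prony methods \cite{DMP}. They are designed for components that are visible in the TF plane. The noise-free resolution of two tones is analyzed in \cite{CNW}, and the detection of one weak chirp in \cite{CCH}. We are not aware of earlier results on the optimal noise level for counting components in the AHM. Three challenges arise.

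The first challenge is that counting remains possible long after the ridges have disappeared, so an optimal method cannot look for them. We use a local polynomial of degree $2k$ in the signal. It is nearly zero when there are fewer than $k$ components, and is bounded away from zero otherwise, wherever the components lie. It can therefore be averaged over time without any tracking. The rank principle behind it goes back to Prony. The use of averaged moments to learn about objects that cannot be located is familiar from multi-reference alignment and multi-target detection \cite{BNR,BBLLS}.

The second challenge is the bias that unknown nonstationary noise creates in such a polynomial. We remove it by splitting the oversampled record into interleaved subsamples, which give nearly independent copies of the same STFT. Assigning a different copy to each factor is analogous to the unbiased spectral moment estimators of \cite{KV}. Only second moments of the noise are needed.

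The third and main challenge is the lower bound. Moment matching \cite{LNS,WY19,WY20} calls for random signals with $K-1$ and $K$ components whose moments agree to order $2K-1$. Here the components must stay smooth and separated, and may never vanish. The two signals thus differ in their component count at every instant, and cannot be glued from independent blocks with a common boundary value. We encode the signals as systems of noncrossing tracks, and compare both with a third signal whose number of components alternates in time.

The paper makes three contributions. Write $\sigma_k=n^{1/4+1/(8k)}$. First, for sufficiently slow modulation and $K\le K_0$, we estimate $K$ consistently when $\sigma=o(\sigma_{K_0})$, under a noise assumption weaker than that of \cite{WZ}. Given a bound on the noise, we also obtain an asymptotic lower confidence bound for $K$ at every noise level (Theorem \ref{thm:upper}). Second, we prove that $\sigma=o(\sigma_{K_0})$ is necessary when the modulation parameter is positive, the band has room for $K_0+1$ components, and the amplitude range is wide enough in terms of $K_0$ (Theorem \ref{thm:lower}). For $K_0=2$ we cover every amplitude range (Corollary \ref{cor:sharp}). Third, we show that in the same setting tracking fails for $\sigma\gg n^{1/4}$ (Proposition \ref{prop:track}). The thresholds for counting,
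\[
n^{3/8},\quad n^{5/16},\quad n^{7/24},\quad n^{9/32},\quad\ldots,
\]
all lie above this level.

{\it Notation:} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|_2$ for the $\mathcal L^2$ norm of a random variable, and $\KL$ for the Kullback--Leibler divergence. Also $\hat h(\eta)=\int h(u)e^{-\ii2\pi\eta u}du$ and $\max\emptyset=0$. Constants $C$ may change between lines and do not depend on $n$ or $\sigma$.

\section{Mathematical model}

We observe
\begin{equation}\label{eq:model}
Y_i=f(t_i)+\sigma z_i,\qquad t_i=i/\sqrt n,\qquad i=1,\ldots,n,
\end{equation}
where $\sigma>0$ may depend on $n$. This is the sampling scheme of \cite{WZ}.

\subsection{Adaptive harmonic model}
Fix constants $0<\Xi_s<\Xi$, $0<\Xi_a<\Xi_A$, $M>0$ and a modulation parameter $\varepsilon\ge0$.

\begin{assumption}\label{as:signal}
The signal is $f(t)=\sum_{k=1}^KA_k(t)\cos(2\pi\phi_k(t))$ with $A_k\in C^1(\mathbb R)$ and $\phi_k\in C^2(\mathbb R)$. On $\mathbb R$,
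\begin{itemize}
\item $\Xi_s<\phi_k'<\Xi$, and $\phi_k'-\phi_{k-1}'>\Xi_s$ for $k\ge2$;
\item $\Xi_a\le A_k\le\Xi_A$ and $|A_k'|\le\varepsilon A_k$;
\item $|\phi_k''|\le\varepsilon\phi_k'$ and $\sup|\phi_k''|<M$.
\end{itemize}
\end{assumption}

Let $\cA_K$ be the class of such signals, with $\cA_0=\{0\}$. We call $\phi_k'$ the instantaneous frequency (IF) of the $k$-th component. Put
\[
\rho=\Xi_A/\Xi_a,\qquad \bar K=\lfloor\Xi/\Xi_s\rfloor .
\]
Separation forces $K\le\bar K$.

\begin{remark}
Some smallness of $\varepsilon$ in terms of the other constants is needed for $K$ to be well defined. A tone of amplitude $1$ plus a tone of small amplitude $a$ is also a single component with modulation of order $a$.
\end{remark}

\subsection{Non-stationary noise model}
Let $z_i=\mathcal G_i(\ldots,e_{i-1},e_i)$, where the $e_i$ are i.i.d.\ and the measurable maps $\mathcal G_i$ may depend arbitrarily on $i$ and $n$. Let $z_i^{(k)}$ be obtained by replacing $e_{i-k}$ with an independent copy. The dependence measure of \cite{Wu05} is $\theta(k)=\sup_i\|z_i-z_i^{(k)}\|_2$.

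\begin{assumption}\label{as:noise}
The $z_i$ are centered and square integrable. For fixed $B\ge2$ and $\chi>1$, we have $\Theta(m):=\sum_{k\ge m}\theta(k)\le B(m+1)^{-\chi}$ for all $m\ge0$.
\end{assumption}

This follows from \cite[Assumption 2.2]{WZ}, and it covers standard Gaussian white noise. Local stationarity is not required.

\section{Algorithm}

\subsection{A Hankel matrix of STFT coefficients}
Fix a small accuracy parameter $\kappa\in(0,1/\bar K]$ and set $\eta_0=(\Xi_s+\Xi)/2$. Choose a smooth window $h$, supported on some interval $[-\beta,\beta]$, with
\begin{equation}\label{eq:window}
|\hat h(\eta_0-\xi)-2|\le\kappa,\qquad|\hat h(\eta_0+\xi)|\le\kappa\qquad(\Xi_s\le\xi\le\Xi).
\end{equation}
To obtain one, take a Schwartz function whose transform equals $2$ and $0$ on these two disjoint intervals, and cut it off smoothly with $L^1$ error at most $\kappa$. With $N=\lceil1/\kappa\rceil$, define
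\[
V_f(t)=\int f(t+u)h(u)e^{-\ii2\pi\eta_0u}du,\qquad
H_f(t)=\frac1N\Big[V_f\Big(t+\frac{j+j'}{2\Xi}\Big)\Big]_{j,j'=0}^{N-1}.
\]
We will see that the singular values of $H_f(t)$ are close to $A_1(t),\ldots,A_K(t)$ and zeros.

\subsection{Interleaved replicates}
Let $m=\lfloor\sqrt n/\log n\rfloor$. For $r=1,\ldots,2\bar K$, let $I_r$ consist of the indices $i$ with $\lceil i/m\rceil\equiv2r\pmod{4\bar K}$. Put
\[
V^{(r)}(t)=\frac{4\bar K}{\sqrt n}\sum_{i\in I_r}Y_i\,h(t_i-t)e^{-\ii2\pi\eta_0(t_i-t)}.
\]
Build $H^{(r)}$ from $V^{(r)}$ as $H_f$ is built from $V_f$, and set
\[
G_j(t)=H^{(2j-1)}(t)H^{(2j)}(t)^*,\qquad j=1,\ldots,\bar K.
\]
These matrices are evaluated at the times $l\Lambda$, $l=1,\ldots,J$, where $\Lambda=2\beta+N/\Xi+2$ and $J=\lfloor\sqrt n/\Lambda\rfloor-1$.

\subsection{Polynomials of the component powers}
Let $p_j(y)=\sum_a y_a^j$. A \emph{power polynomial of degree at most $k$} is a real linear combination $P$ of products $p_{j_1}\cdots p_{j_q}$ with $j_1,\ldots,j_q\ge1$ and $j_1+\cdots+j_q\le k$. For $k\le\bar K$, we estimate such a product by
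\[
\frac1J\sum_{l=1}^J\operatorname{Re}\Big[\tr(G_1\cdots G_{j_1})\,\tr(G_{j_1+1}\cdots G_{j_1+j_2})\cdots\Big](l\Lambda),
\]
so that no replicate appears twice. Extending linearly defines $\widehat P$. Its target is
\[
\overline P_f=\frac1J\sum_{l=1}^JP\big(A_1(l\Lambda)^2,\ldots,A_K(l\Lambda)^2\big).
\]

By Newton's identities, $D_k(y)=\sum_{a_1<\cdots<a_k}y_{a_1}\cdots y_{a_k}$ is a power polynomial of degree $k$, with coefficients independent of the number of variables. For example, $D_2=(p_1^2-p_2)/2$. Its target is $0$ if $K<k$, and is at least $\Xi_a^{2k}$ if $K\ge k$. Given a bound $K_0\le\bar K$ on the number of components, our estimator is
\begin{equation}\label{eq:Khat}
\widehat K=\max\{1\le k\le K_0:\ \widehat D_k>\Xi_a^{2k}/2\}.
\end{equation}

\section{Uncertainty quantification of the number of components}

The fluctuations of $\widehat D_k$ are at most of order
\[
\zeta_k=(1+\sigma n^{-1/4})^{2k}\,n^{-1/4}.
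\]
Note that $\zeta_k\to0$ exactly when $\sigma=o(\sigma_k)$. If $\sigma$, $B$ and $\chi$ are known, no bound $K_0$ is needed. For $\alpha\in(0,1)$, define
\[
\widehat K_\alpha=\max\big\{1\le k\le\bar K:\ \widehat D_k>\Xi_a^{2k}/2+(C_0\bar K/\alpha)^{1/2}\zeta_k\big\},
\]
where $C_0$ is the largest of the constants that Proposition \ref{prop:poly} gives for $D_1,\ldots,D_{\bar K}$. Any upper bound on the noise scale may serve as $\sigma$, since shrinking the $z_i$ preserves Assumption \ref{as:noise}.

\section{Theoretical support}

\subsection{Guarantees of the counting algorithm}

\begin{proposition}\label{prop:poly}
Let $P$ be a power polynomial of degree at most $k\le\bar K$, and let $\omega>0$. For every sufficiently small $\kappa$ there are $\varepsilon_0>0$ and $C_0$ such that, for $\varepsilon\le\varepsilon_0$ and all $x>0$,
\[
\limsup_{n\to\infty}\ \sup\ \PP\big(|\widehat P-\overline P_f|>\omega+x\zeta_k\big)\le C_0/x^2 .
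\]
The supremum is over all $\sigma>0$, all $K$, all $f\in\cA_K$ and all noises satisfying Assumption \ref{as:noise}. Neither $\kappa$ nor $\varepsilon_0$ depends on $B$ or $\chi$.
\end{proposition}

\begin{theorem}\label{thm:upper}
There are $\kappa$, $h$ and $\varepsilon_0>0$, depending only on $\Xi_s,\Xi,\Xi_a,\Xi_A$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $1\le K_0\le\bar K$, uniformly under Assumptions \ref{as:signal} and \ref{as:noise}.
\begin{enumerate}
\item[(i)] If $K\le K_0$ and $\sigma=o(\sigma_{K_0})$, then $\PP(\widehat K=K)\to1$.
\item[(ii)] For every sequence $\sigma$, $\limsup_n\PP(\widehat K_\alpha>K)\le\alpha$. If $1\le k\le K$ and $\sigma=o(\sigma_k)$, then $\PP(\widehat K_\alpha\ge k)\to1$.
\item[(iii)] Suppose $d:=\lceil\frac\rho2\log(8K_0)\rceil\le K_0$. There is an estimator that is consistent whenever $K\le K_0$ and $\sigma=o(\sigma_d)$.
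\end{enumerate}
\end{theorem}

The proofs are in Sections \ref{sec:poly} and \ref{sec:upper}.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
For each $K\ge1$ there is a number $\rho_K$ depending only on $K$, with $\rho_1=1$ and $\rho_2=\sqrt2$, such that the following holds. Suppose $\varepsilon>0$, $\Xi>(K+1)\Xi_s$ and $\rho\ge\rho_K$, and let the $z_i$ be i.i.d.\ standard Gaussian. Then every estimator $\widetilde K$ satisfies
\[
\sup_{f\in\cA_{K-1}}\PP_f(\widetilde K\ne K-1)+\sup_{f\in\cA_K}\PP_f(\widetilde K\ne K)
\ \ge\ \max\Big\{1-\sqrt{2\Delta},\ \tfrac14e^{-2\Delta}\Big\},
\]
where $\Delta=C(\sigma_K/\sigma)^{4K}$ and $C$ depends only on $K$ and the constants of the AHM.
\end{theorem}

The proof occupies Sections \ref{sec:atoms}--\ref{sec:general}. Since $\rho_K$ does not depend on $\varepsilon$, the theorem applies in the range of Theorem \ref{thm:upper}. With another $C$, it also holds for any centered Gaussian noise whose covariance matrix is at least $cI$, for fixed $c>0$. Such a noise is the sum of a white noise and an independent Gaussian vector.

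\begin{corollary}\label{cor:sharp}
Let $K_0\ge1$ and $\Xi>(K_0+1)\Xi_s$, and let $\varepsilon>0$ be sufficiently small in terms of $\Xi_s,\Xi,\Xi_a,\Xi_A$. Consider estimators of $K\in\{0,\ldots,K_0\}$ that are consistent uniformly under Assumptions \ref{as:signal} and \ref{as:noise}.
\begin{enumerate}
\item[(i)] If $\rho\ge\rho_{K_0}$, one exists if and only if $\sigma=o(n^{1/4+1/(8K_0)})$.
\item[(ii)] Let $K_0=2$. If $\rho\ge\sqrt2$, one exists if and only if $\sigma=o(n^{5/16})$. If $\rho<\sqrt2$, one exists if and only if $\sigma=o(n^{3/8})$.
\end{enumerate}
\end{corollary}

The condition on the amplitude range cannot be dropped: Theorem \ref{thm:upper}(iii) forces $\rho_K\ge2(K-1)/\log(8K)$. For $K\ge3$ our proof gives no explicit value of $\rho_K$. For $K_0\ge3$, we do not determine the threshold for intermediate values of $\rho$.

\subsection{Counting versus tracking}

\begin{proposition}\label{prop:track}
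Suppose $K\ge1$, $\varepsilon>0$ and $\Xi>(K+1)\Xi_s$, and let the $z_i$ be i.i.d.\ standard Gaussian. For every time $t$ there are two signals in $\cA_K$ whose $K$-th IFs at $t$ differ by more than $\Xi_s$, while the laws of the data are within total variation distance $Cn^{1/4}/\sigma$.
\end{proposition}

Thus, when $n^{1/4}\ll\sigma\ll\sigma_{K_0}$ and $\varepsilon>0$ is small, the count is recovered although the IF at any given time is not. The proof is in Section \ref{sec:atoms}.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{SI.\arabic{section}}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:poly}}\label{sec:poly}

We need one lemma for the signal and one for the noise.

\begin{lemma}\label{lem:hankel}
There is $C$ depending only on $\Xi_s,\Xi,\Xi_A$ with the following property. For each $\kappa$ and $h$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $f\in\cA_K$, $t\in\mathbb R$ and $1\le j\le\bar K$,
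\[
\Big|\tr\big[(H_f(t)H_f(t)^*)^j\big]-\sum_{k=1}^KA_k(t)^{2j}\Big|\le C\kappa .
\]
\end{lemma}

\begin{proof}
Write $\xi_k=\phi_k'(t)$. For $|u|\le\Lambda$, Taylor's theorem shows that $f(t+u)$ differs from $\sum_kA_k(t)\cos(2\pi(\phi_k(t)+\xi_ku))$ by at most $C\varepsilon(\Lambda+\Lambda^2)$. Choose $\varepsilon_0$ so that this bound times $\int|h|$ is at most $\kappa$. By \eqref{eq:window},
\[
V_f(t+u)=\sum_kA_k(t)e^{\ii2\pi(\phi_k(t)+\xi_ku)}+O(\kappa),\qquad0\le u\le N/\Xi .
\]
Hence $H_f(t)=U\Gamma U^\top+O(\kappa)$ in operator norm. Here $\Gamma$ is diagonal with entries $A_k(t)e^{\ii2\pi\phi_k(t)}$, and the $N\times K$ matrix $U$ has entries $N^{-1/2}e^{\ii\pi j\xi_k/\Xi}$.

For $k\ne k'$ we have $\Xi_s/(2\Xi)\le|\xi_k-\xi_{k'}|/(2\Xi)\le1/2$. Summing geometric series gives $U^*U=I+O(\kappa)$. By the polar decomposition, $U=U_0+O(\kappa)$ with $U_0^*U_0=I$. The singular values of $U_0\Gamma U_0^\top$ are the $A_k(t)$ and $N-K$ zeros. By Weyl's inequality, those of $H_f(t)$ differ from them by $O(\kappa)$. The $N-K$ small singular values contribute $O(N\kappa^2)=O(\kappa)$ to the trace.
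\end{proof}

The next estimate is standard; compare \cite{LL}.

\begin{lemma}\label{lem:linear}
Let $\tilde z_i=\E[z_i\mid e_{i-m+1},\ldots,e_i]$. For every $c\in\mathbb C^n$,
\[
\Big\|\sum_ic_i\tilde z_i\Big\|_2\le\Theta(0)|c|,\qquad
\Big\|\sum_ic_i(z_i-\tilde z_i)\Big\|_2\le\Theta(m)|c|.
\]
\end{lemma}

\begin{proof}
Put $X_{i,k}=\E[z_i\mid e_{i-k},\ldots,e_i]-\E[z_i\mid e_{i-k+1},\ldots,e_i]$, where the second term is $0$ if $k=0$. Then $z_i=\sum_{k\ge0}X_{i,k}$ and $\tilde z_i=\sum_{k<m}X_{i,k}$. Since $X_{i,k}=\E[z_i-z_i^{(k)}\mid e_{i-k},\ldots,e_i]$, we have $\|X_{i,k}\|_2\le\theta(k)$. For $i<i'$, the variable $X_{i',k}$ is a function of $(e_j)_{j>i-k}$, given which $X_{i,k}$ has mean zero. So $\|\sum_ic_iX_{i,k}\|_2\le\theta(k)|c|$. Sum over $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Put $S=1+\sigma n^{-1/4}$. Define $\widetilde H^{(r)}$ and $\widetilde P$ like $H^{(r)}$ and $\widehat P$, with $\tilde z$ in place of $z$. The matrices $\widetilde H^{(r)}(l\Lambda)$ are independent over all pairs $(r,l)$. Indeed, different sets $I_r$ are separated by $m$ unused indices, and the samples used for different $l$ are at least two time units apart. The coefficient vector of $V^{(r)}(t)$ has norm at most $Cn^{-1/4}$. Lemma \ref{lem:linear} therefore gives, at each time $l\Lambda$,
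\begin{equation}\label{eq:moments}
\E|\widetilde H^{(r)}|^2\le CS^2,\qquad\E|H^{(r)}-\widetilde H^{(r)}|^2\le CS^2m^{-2\chi}.
\end{equation}

\emph{Mean.} The integrand defining $V_f$ is Lipschitz with bounded support. Every run of $4\bar Km$ indices contains $m$ elements of $I_r$ and lasts $O(1/\log n)$ time units. Thus $\E\widetilde H^{(r)}=H_f+O(1/\log n)$. Each term of $\widetilde P$ is real-multilinear in distinct replicates. By independence and Lemma \ref{lem:hankel},
\[
|\E\widetilde P-\overline P_f|\le C_P\kappa+O(1/\log n),
\]
where $C_P$ does not depend on $\kappa$. This is at most $\omega$ if $C_P\kappa\le\omega/2$ and $n$ is large.

\emph{Variance.} By independence and \eqref{eq:moments}, each of the $J\asymp\sqrt n$ summands has second moment at most $CS^{4k}$. Hence $\operatorname{Var}\widetilde P\le C\zeta_k^2$.

\emph{Approximation error.} Let $W=\max_{r,l}|H^{(r)}(l\Lambda)-\widetilde H^{(r)}(l\Lambda)|$. By \eqref{eq:moments}, $\E W^2\le C\sqrt n\,S^2m^{-2\chi}$. Since $\chi>1$, this gives $W=o_p(Sn^{-1/4})$ uniformly. On the event $W\le S$, replacing one factor at a time yields
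\[
|\widehat P-\widetilde P|\le CW\cdot\frac1J\sum_{l=1}^J\sum_{r=1}^{2k}\prod_{\substack{r'\le2k\\r'\ne r}}\big(S+|\widetilde H^{(r')}(l\Lambda)|\big).
\]
The average on the right has mean at most $CS^{2k-1}$, again by independence. So $\widehat P-\widetilde P=o_p(\zeta_k)$ uniformly. Chebyshev's inequality for $\widetilde P$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}
Apply Proposition \ref{prop:poly} to $D_1,\ldots,D_{\bar K}$ with $\omega=\min_{1\le k\le\bar K}\Xi_a^{2k}/4$. If $\sigma=o(\sigma_k)$, then $x\zeta_k\to0$ for every $x$. Letting $x\to\infty$ shows that $\widehat D_k$ is within $3\omega/2$ of its target with probability tending to one. The target is $0$ for $k>K$ and at least $\Xi_a^{2k}$ for $k\le K$. Since $\sigma_k$ decreases in $k$, this proves (i) and the second claim of (ii). The first claim of (ii) is a union bound over $k>K$, with $x=(C_0\bar K/\alpha)^{1/2}$.

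For (iii) we use Chebyshev polynomials $T_d$, as in support size estimation \cite{WY19}. Let
\[
x(y)=\frac{\Xi_A^2+\Xi_a^2-2y}{\Xi_A^2-\Xi_a^2},\qquad q(y)=1-\frac{T_d(x(y))}{T_d(x(0))}.
\]
Since $q(0)=0$, the sum $P(y)=\sum_aq(y_a)$ is a power polynomial of degree at most $d$. On $[\Xi_a^2,\Xi_A^2]$ we have $|T_d(x(y))|\le1$, while
\[
T_d(x(0))\ge\frac12\Big(\frac{\rho+1}{\rho-1}\Big)^d\ge\frac12e^{2d/\rho}\ge4K_0.
\]
Thus $|\overline P_f-K|\le1/4$. Apply Proposition \ref{prop:poly} with $\omega=1/8$, and round $\widehat P$ to the nearest integer. Only finitely many polynomials were used, so one choice of $\kappa$, $h$ and $\varepsilon_0$ serves for all of them.
\end{proof}

\subsection{Signals built from tracks, and proof of Proposition \ref{prop:track}}\label{sec:atoms}

From now on $\varepsilon>0$, $\Xi>(K+1)\Xi_s$, and the noise is standard Gaussian white noise. Fix $\nu>\Xi_s$ with $(K+1)\nu<\Xi$. Let $\tau$ be a large constant such that $\tau\nu$ is an even integer. Fix a smooth nondecreasing function $b$ that vanishes near $(-\infty,0]$ and satisfies $b(u)+b(1-u)=1$.

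We call $1,\ldots,K+1$ \emph{lanes}, and any map $\lambda$ from $\mathbb Z$ to the lanes a \emph{track}. Its carrier phase $\psi_\lambda$ is defined by $\psi_\lambda(0)=0$ and
\[
\psi_\lambda'(t)=\nu\big[\lambda(l)+(\lambda(l+1)-\lambda(l))\,b(t/\tau-l)\big],\qquad l\tau\le t\le(l+1)\tau .
\]
The increment over this interval is the integer $\tau\nu(\lambda(l)+\lambda(l+1))/2$. Hence $e^{\ii2\pi\psi_\lambda}$ on this interval depends only on $\lambda(l)$ and $\lambda(l+1)$. Moreover,
\begin{equation}\label{eq:carrier}
\nu\le\psi_\lambda'\le(K+1)\nu,\qquad|\psi_\lambda''|\le C/\tau,\qquad
\psi_{\tilde\lambda}'-\psi_\lambda'\ge\nu\ \text{ if }\tilde\lambda>\lambda\text{ on }\mathbb Z.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:track}]
Take $\Xi_A\sum_{k\le K}\cos(2\pi\psi_{\lambda_k})$ with $\lambda_k\equiv k$. Obtain a second signal by changing $\lambda_K(0)$ to $K+1$. By \eqref{eq:carrier}, both lie in $\cA_K$ for large $\tau$. They agree outside $[-\tau,\tau]$, and their $K$-th IFs at $0$ differ by $\nu$. Translate both by $t$. The sampled signals are at Euclidean distance at most $Cn^{1/4}$, which gives the claim.
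\end{proof}

The \emph{atom} of $\lambda$ at step $l$ is $a=(l,\lambda(l-1),\lambda(l),\lambda(l+1))$. It does not record which track it came from. Its waveform is
\[
u_a(t)=\operatorname{Re}\big[\ii^l\,w(t/\tau-l)\,e^{\ii2\pi\psi_\lambda(t)}\big],\qquad w(u)=\cos\big(\tfrac\pi2b(|u|)\big).
\]
The function $w$ is smooth, vanishes for $|u|\ge1$, and satisfies $w(u)^2+w(u-1)^2=1$ on $[0,1]$. In particular, $u_a$ depends only on $a$. The factor $\ii^l$ puts consecutive atoms in quadrature, as in minimum shift keying \cite{Pas}. This lets us randomize their signs without making an amplitude vanish.

A \emph{weight process} is a random family $y=(y_a)$ of numbers in $[0,1]$, indexed by all atoms. With i.i.d.\ uniform signs $s_a$, independent of $y$, put
\[
f_y=\Xi_A\sum_as_a\sqrt{y_a}\,u_a .
\]
Let $\mathsf P_y$ be the law of the data \eqref{eq:model} with this random signal. We call $y$ \emph{$(k,\delta)$-admissible} if, almost surely, its support is the set of atoms of $k$ tracks $\lambda_1<\cdots<\lambda_k$, and its nonzero entries are at least $\delta$.

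\begin{lemma}\label{lem:admissible}
Suppose $\rho\ge\delta^{-1/2}$, and let $\tau$ be sufficiently large. If $y$ is $(k,\delta)$-admissible, then $f_y\in\cA_k$ almost surely.
\end{lemma}

\begin{proof}
A track $\lambda$ contributes $\Xi_A\operatorname{Re}(Ee^{\ii2\pi\psi_\lambda})$, where $E(t)=\sum_l\ii^lx_lw(t/\tau-l)$ and the $x_l$ are real with $x_l^2\in[\delta,1]$. On $[l\tau,(l+1)\tau]$, the value $|E|^2$ is a convex combination of $x_l^2$ and $x_{l+1}^2$. So $A=\Xi_A|E|$ lies in $[\Xi_a,\Xi_A]$, and $E$ has a smooth argument. Put $\phi=\psi_\lambda+\arg E/(2\pi)$. Since $E'=O(\tau^{-1})$ and $E''=O(\tau^{-2})$, the quantities $A'/A$, $\phi'-\psi_\lambda'$ and $\phi''$ are uniformly $O(1/\tau)$. Together with \eqref{eq:carrier}, this gives Assumption \ref{as:signal}.
\end{proof}

\subsection{Reduction of Theorem \ref{thm:lower} to three weight processes}\label{sec:reduction}

We use the following standard moment comparison; see \cite{BNR,WY20}.

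\begin{lemma}\label{lem:kl}
Let $X$ and $X'$ be centered random vectors with norms at most $r$ and equal moments up to order $2K-1$. Let $g$ be an independent standard Gaussian vector. Then $\KL(X+g\,\|\,X'+g)\le Cr^{4K}$, with $C$ absolute.
\end{lemma}

\begin{proof}
If $r>1$, convexity gives the bound $2r^2$. Let $r\le1$. With respect to the law of $g$, the density of $X+g$ is $p(x)=\E e^{\langle X,x\rangle-|X|^2/2}$. Define $p'$ similarly. Jensen's inequality gives $p'\ge e^{-1/2}$. Bounding $\KL$ by the $\chi^2$ divergence,
\[
\KL\le e^{1/2}\,\E(p(g)-p'(g))^2=e^{1/2}\sum_{j\ge0}\frac{|\E X^{\otimes j}-\E X'^{\otimes j}|^2}{j!}\le4e^{1/2}\sum_{j\ge2K}\frac{r^{2j}}{j!}.\qedhere
\]
\end{proof}

Set $d=K-1$ for the rest of the paper. Given an integer $L$, call the step $jL$ an even or odd \emph{checkpoint}, according to the parity of $j$. Let $\mathcal C$ be the set of even checkpoints or the set of odd ones. A \emph{block} consists of the atoms at steps strictly between two consecutive elements of $\mathcal C$. Two weight processes \emph{match across $\mathcal C$} if they can be generated from a common random element $Z$ so that:
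\begin{itemize}
\item their weights at steps in $\mathcal C$ are the same functions of $Z$;
\item given $Z$, each process is independent from block to block;
\item in each block, their conditional moments of degree at most $d$ agree.
\end{itemize}

\begin{lemma}\label{lem:blocks}
If $y$ and $y'$ match across $\mathcal C$, then $\KL(\mathsf P_y\|\mathsf P_{y'})\le C(\sigma_K/\sigma)^{4K}$.
\end{lemma}

\begin{proof}
By convexity we may condition on $Z$ and on the signs at steps in $\mathcal C$. Subtract the contribution of those steps from the data. The waveforms of different blocks live on disjoint open time intervals, so both conditional laws are products over the blocks. Within a block, the random signs annihilate every monomial in the $s_a\sqrt{y_a}$ that has an odd exponent. The two sampled signals are therefore centered, and their moments agree to order $2d+1=2K-1$. After division by $\sigma$, their squared norms are at most $C\sqrt n/\sigma^2$. Only $O(\sqrt n)$ blocks meet the observation period. Lemma \ref{lem:kl} bounds the divergence by $C\sqrt n(\sqrt n/\sigma^2)^{2K}=C(\sigma_K/\sigma)^{4K}$.
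\end{proof}

The core of the lower bound is the next statement, which involves only $K$.

\begin{proposition}\label{prop:three}
For each $K\ge1$ there are an integer $L$, a number $\delta_K\in(0,1]$ and weight processes $y^-,y^\circ,y^+$ such that:
\begin{itemize}
\item $y^-$ is $(K-1,\delta_K)$-admissible and $y^+$ is $(K,\delta_K)$-admissible;
\item $y^\circ$ matches $y^-$ across the even checkpoints;
\item $y^\circ$ matches $y^+$ across the odd checkpoints.
\end{itemize}
One can take $\delta_1=1$ and $\delta_2=1/2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\rho_K=\delta_K^{-1/2}$, and fix $\tau$ by Lemma \ref{lem:admissible}. Then $\mathsf P_{y^-}$ and $\mathsf P_{y^+}$ are mixtures over $\cA_{K-1}$ and $\cA_K$. Lemma \ref{lem:blocks} gives $\KL(\mathsf P_{y^\circ}\|\mathsf P_{y^\pm})\le\Delta$. With $F=\{\widetilde K=K\}$, the sum of the errors is at least $\mathsf P_{y^-}(F)+\mathsf P_{y^+}(F^c)$. Pinsker's inequality and the triangle inequality bound this below by $1-\sqrt{2\Delta}$.

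For the other bound, one of $F$ and $F^c$ has $\mathsf P_{y^\circ}$-probability at least $1/2$. Call it $F'$. The data processing inequality gives $\Delta\ge\frac12\log(1/\mathsf P_{y^\pm}(F'))-\log2$. Thus $\mathsf P_{y^\pm}(F')\ge e^{-2\Delta}/4$ for both signs.
\end{proof}

\subsection{Proof of Proposition \ref{prop:three} for $K\le2$}

\begin{proof}
For $K=1$, let $y^-=0$, and let $y^+$ put weight $1$ on the atoms of a constant track. Since $d=0$, there are no moments to match.

For $K=2$, let period $j$ consist of the steps $4j,\ldots,4j+3$. Split each period into two halves of two steps. All tracks will be constant on each half.
\begin{itemize}
\item The process $y^+$ has two tracks of weight $1/2$. In each period they occupy $\{1,2\}$ and then $\{2,3\}$, or the reverse, according to an independent fair coin.
\item The process $y^-$ has one track of weight $1$. Let $q_j$ be i.i.d.\ uniform on $\{1,3\}$. In period $j$ the track takes the values $(q_j,2)$ or $(2,q_{j+1})$, according to an independent fair coin.
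\end{itemize}
Compare the track of $y^-$ with a uniformly chosen track of $y^+$. For both, the two halves of one period are uniform on $\{(1,2),(2,1),(2,3),(3,2)\}$. For both, the two halves around a period boundary are uniform on $\{2,q\}^2$, with $q$ uniform on $\{1,3\}$. Each atom involves only two consecutive halves. Hence $\E y_a^-=\E y_a^+$ for every $a$.

In both cases take $L=100$, and let $y^-$ and $y^+$ be independent. Let $y^\circ$ equal $y^-$ at steps within distance $L/2$ of an even checkpoint, and $y^+$ at all other steps. The weights at step $l$ depend only on the coins and variables $q_j$ with $|4j-l|\le8$.

To compare $y^\circ$ with $y^-$, let $Z$ consist of the variables generating $y^-$ for which $4j$ is within distance $8$ of an even checkpoint. It determines the weights at those checkpoints and makes the blocks independent. The conditional means agree trivially where $y^\circ=y^-$ by definition. Elsewhere both weights are independent of $Z$, and for $K=2$ their means agree. The comparison with $y^+$ is symmetric.
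\end{proof}

\subsection{Proof of Proposition \ref{prop:three} for $K\ge3$}\label{sec:general}

We first give a tool for replacing zero weights by positive ones without changing moments. Let $\mathcal T$ be a nonempty family of nonempty subsets of a finite index set. Call a set \emph{allowed} if it is contained in a member of $\mathcal T$. All vectors below have entries in $[0,1]$.

\begin{lemma}\label{lem:convex}
Suppose a random vector $y$ has the following properties.
\begin{enumerate}
\item Its support is allowed almost surely.
\item For every allowed $F$ with $|F|\le d$, there are $F'\supset F$ and an event of positive probability, given which $y$ is uniform on $[1/2,1]^{F'}\times\{0\}$.
\end{enumerate}
Then there are $\delta,\omega>0$ with the following property. Let $y'$ be a random vector whose moments of degree at most $d$ are within $\omega$ of those of $y$. Suppose that, almost surely, every set of at most $d$ points in its support is allowed. Then some random vector $y''$ has the same moments of degree at most $d$ as $y'$, has its support in $\mathcal T$, and has all nonzero entries in $[\delta,1]$.
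\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the vector of monomials of degree between $1$ and $d$ whose variables form an allowed set. Let $\mathcal H$ be the convex hull of the points $\Phi(x)$, where $x$ has allowed support. It is compact and contains $\E\Phi(y)$.

Suppose $\E\Phi(y)$ is not interior to $\mathcal H$. Then some nonconstant affine function $\ell$ is nonnegative on $\mathcal H$ and vanishes at $\E\Phi(y)$. So $\ell(\Phi(y))=0$ almost surely. Choose a nonconstant monomial with nonzero coefficient in $\ell\circ\Phi$, and apply (2) to its set of variables. On the resulting cube, $\ell\circ\Phi$ is a nonzero polynomial that vanishes almost everywhere. This is impossible.

Thus $\E\Phi(y)$ is interior to a full-dimensional simplex with vertices in $\mathcal H$. Each vertex is a finite convex combination of points $\Phi(x)$. For each such $x$, choose $T\in\mathcal T$ containing its support, and replace $x_a$ by $\max(x_a,\delta)$ for $a\in T$. The vertices move by $O(\delta)$. For small $\delta$, the new simplex still contains a neighborhood of $\E\Phi(y)$. For small $\omega$ it contains $\E\Phi(y')$, and the corresponding convex combination defines the law of $y''$. All other monomials of degree between $1$ and $d$ vanish almost surely for both $y'$ and $y''$.
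\end{proof}

Next we construct systems of $K$ tracks and of $K-1$ tracks that look alike when only $d$ atoms are inspected.

A \emph{frame} is a set of $K$ lanes, and $\{1,\ldots,K\}$ is the \emph{home frame}. A \emph{full pattern} is a sequence of frames, indexed by $\mathbb Z$, that equals the home frame at every step within distance $1$ of a checkpoint. There is no other constraint. Its $k$-th track follows the $k$-th smallest lane of each frame.

Let $R=3K$. A \emph{reduced pattern} is a sequence of sets of $K-1$ lanes that, on every $R$ consecutive steps, agrees with some full pattern with one track deleted. The full pattern and the deleted track may depend on the chosen steps. The tracks of a reduced pattern are also defined by order. We identify each pattern with the set of atoms of its tracks.

At a checkpoint $c$, a full pattern has the $K$ \emph{home atoms} $(c,k,k,k)$, $k\le K$. A reduced pattern has all but one of them. We call the missing index its \emph{vacancy} at $c$. A \emph{segment} consists of the atoms at steps strictly between two consecutive checkpoints.

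\begin{lemma}\label{lem:patterns}
If $L$ is large enough in terms of $K$, the following statements hold.
\begin{enumerate}
\item[(a)] Two full patterns can be concatenated at any checkpoint to give a full pattern. The same holds for reduced patterns with the same vacancy there.
\item[(b)] Any $d$ or fewer atoms of a reduced pattern lie in a full pattern.
\item[(c)] Any $d$ or fewer atoms of a full pattern lie in a reduced pattern that has the same vacancy at all checkpoints.
\item[(d)] Let $S$ and $S'$ be reduced patterns. Suppose no step of $[l_0,l_0+KR]$ is within distance $1$ of a checkpoint. Then some reduced pattern agrees with $S$ up to $l_0$, and with $S'$ from $l_0+KR$ on.
\item[(e)] Let $c_-<c<c_+$ be consecutive checkpoints, and let $F=F_-\cup F_0\cup F_+$ have at most $d$ atoms. Suppose $F_0$ consists of home atoms at $c$. For each sign, suppose $F_\pm$ lies in the segment between $c$ and $c_\pm$, and in a reduced pattern $S_\pm$ with vacancy $v_\pm$ at $c_\pm$. Then $F$ lies in one reduced pattern with vacancies $v_-$ at $c_-$ and $v_+$ at $c_+$.
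\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear for full patterns. For reduced patterns, only runs of $R$ steps containing the checkpoint need checking. On such a run, both are full patterns with the same track deleted, namely the one indexed by the vacancy. Concatenate these two full patterns.

(b) The atoms involve at most $3d\le R$ steps. Split these steps into maximal runs of consecutive integers. On each run, use a full pattern provided by the definition of a reduced pattern. At all other steps, use the home frame.

(c) Since $d<K$, some track contains none of the atoms. Delete it.

(d) On the $R$ steps ending at $l_0$, the pattern $S$ is a full pattern without some track $v$. On the $R$ steps starting at $l_0+KR$, the pattern $S'$ is a full pattern without some track $v'$. Suppose $v\le v'$; the other case follows by reversing time. For $1\le u<K$, let
\[
C_u=\{1,\ldots,K+1\}\setminus\{u,u+2\}.
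\]
This set is the frame omitting lane $u+2$, with its $u$-th element deleted. It is also the frame omitting lane $u$, with its $(u+1)$-th element deleted. After $l_0$, hold $C_v,C_{v+1},\ldots,C_{v'-1}$ for $R$ steps each. Fill the remaining steps with the home frame without lane $v'$. A run of $R$ steps cannot extend beyond both ends of a holding stretch. On each such run, the new sequence is therefore a sequence of frames with one fixed index deleted. These frames obey the constraint at the checkpoints, so the sequence is a reduced pattern.

(e) By (b) and (a), $F$ lies in a full pattern. By (c), it lies in a reduced pattern $S_0$. The atoms of $F$ involve at most $3d$ steps. For large $L$, each of the two segments therefore contains an interval as in (d) that avoids these steps. Use (d) to pass from $S_-$ to $S_0$ in the left segment, and from $S_0$ to $S_+$ in the right one. Since $F_\pm$ lies in both $S_\pm$ and $S_0$, no atom of $F$ is lost.
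\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three} for $K\ge3$]
Fix $L$ as in Lemma \ref{lem:patterns}. Each segment has one even end and one odd end. For a given segment, let $\mathcal F(v,u)$ be the collection of its subsets of size at most $d$ that lie in a reduced pattern with vacancy $v$ at the even end and $u$ at the odd end. Such a pattern exists, by Lemma \ref{lem:patterns}(d) applied to two constant patterns.

\emph{The intermediate process.} For $\gamma\in[0,1/2]$, define $y^\circ$ by the following independent choices.
\begin{itemize}
\item At each checkpoint, draw a label uniformly from $\{1,\ldots,K\}$. The home atom with that index gets weight $0$ if the checkpoint is even, and weight $\gamma$ if it is odd. The other home atoms get independent uniform weights in $[1/2,1]$.
\item Consider a segment with label $v$ at its even end and $u$ at its odd end. With probability $1-\gamma$ draw a set uniformly from $\mathcal F(v,u)$, and with probability $\gamma$ draw it uniformly from $\mathcal F(v,v)$. Its atoms get independent uniform weights in $[1/2,1]$.
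\end{itemize}
All remaining weights are zero. Let $Z$ consist of the labels and weights at the checkpoints of one parity. Given $Z$, the corresponding blocks are independent. Each consists of two segments and a middle checkpoint. Up to translation, its conditional law depends only on the two end labels. So there are finitely many conditional laws to treat.

\emph{Construction of $y^-$.} Cut at the even checkpoints, and consider a block with end labels $v_-$ and $v_+$. Let $\mathcal T$ consist of the restrictions to this block of reduced patterns with these end vacancies.

First take $\gamma=0$. Condition (1) of Lemma \ref{lem:convex} follows from Lemma \ref{lem:patterns}(a), applied at the middle checkpoint. For condition (2), let $F$ be an allowed set of size at most $d$, and let $u$ be the middle vacancy of a member of $\mathcal T$ containing it. With positive probability, the middle label is $u$ and the sets drawn in the two segments are the corresponding parts of $F$. Given this event, the weights are uniform on a cube whose coordinates include $F$. Lemma \ref{lem:convex} thus provides $\delta$ and $\omega$.

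Now take $\gamma>0$. By Lemma \ref{lem:patterns}(e), every set of at most $d$ atoms in the support of the block is still allowed. As $\gamma\to0$, the moments converge to their values at $\gamma=0$. Fix $\gamma>0$ so small that they are within $\omega$ of those values, for every pair of end labels. Lemma \ref{lem:convex} gives a law with the same moments, with support in $\mathcal T$ and nonzero weights at least $\delta$.

Define $y^-$ by keeping $Z$ and drawing the blocks independently from these laws. At each even checkpoint, the two adjacent patterns have the same vacancy, and exactly the other $K-1$ home atoms have positive weight. The support of $y^-$ is therefore the set of atoms of $K-1$ ordered tracks.

\emph{Construction of $y^+$.} Keep this $\gamma>0$ and cut at the odd checkpoints. For a block with given end labels, let $\mathcal T$ consist of the restrictions of full patterns. Condition (1) of Lemma \ref{lem:convex} follows from Lemma \ref{lem:patterns}(b), applied in each segment, and (a).

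For condition (2), let $F$ be an allowed set of size at most $d$. By Lemma \ref{lem:patterns}(c), it lies in a reduced pattern with constant vacancy $v$. With positive probability, the middle label is $v$, both segments draw from $\mathcal F(v,v)$, and the drawn sets are the corresponding parts of $F$. This is where $\gamma>0$ is needed in the segments. Given this event, the weights are again uniform on a cube whose coordinates include $F$.

Apply Lemma \ref{lem:convex} with $y'=y$, and define $y^+$ by replacing the blocks as before. All $K$ home atoms at an odd checkpoint have weight at least $\gamma$. The support of $y^+$ is therefore a full pattern.

Both matching properties hold by construction. Let $\delta_K$ be the minimum of $\gamma$ and the finitely many values of $\delta$ that were used. Every choice depended only on $K$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sharp}}

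\begin{proof}
Sufficiency in (i) is Theorem \ref{thm:upper}(i). If $\sigma/\sigma_{K_0}$ does not tend to zero, then $\Delta$ in Theorem \ref{thm:lower}, with $K=K_0$, is bounded along a subsequence. The error then stays bounded away from zero. This proves (i) and the first half of (ii).

If $\rho<\sqrt2$, the target of $\widehat D_1$ lies in $\{0\}$, $[\Xi_a^2,\Xi_A^2]$ or $[2\Xi_a^2,2\Xi_A^2]$, according as $K=0$, $1$ or $2$. These sets are disjoint. Apply Proposition \ref{prop:poly} with $\omega$ equal to a quarter of the smallest gap between them, and choose the set nearest to $\widehat D_1$. This estimator is consistent when $\sigma=o(\sigma_1)=o(n^{3/8})$. Necessity follows from Theorem \ref{thm:lower} with $K=1$.
\end{proof}

\end{document}
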